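# Classification with Missing Labels: the Dimension of the Set of Directions where Cube-Root Estimation Fails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimating the best rule in a parametric family of classifiers when the probability of observing a label is an unknown function of a known linear index of the covariates. Delsol and Van Keilegom obtained the cube-root rate for a continuously differentiable propensity function. We determine how far their smoothness condition can be relaxed. We assume a bounded covariate density with bounded support, Lipschitz decision boundaries and a quadratic margin. We also assume that the propensity, and the density of the index where the rules are compared, are bounded away from zero. For each distribution of covariates and label, a histogram plug-in estimator then attains the cube-root rate for all $\alpha$-Hölder propensities, unless the index direction lies in a set of Hausdorff dimension at most $(1-3\alpha)_+$. The value $\alpha=0$, meaning measurability only, is allowed. We prove that no estimator can reduce this dimension. When the covariate density is known, we find the exact dimension for every $\alpha\in[0,1]$ and every rate $n^{-r}$ with $0<r\le1/3$.

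**Key Words:** Classification; Cube-root asymptotics; Hausdorff dimension; Lower bound; M-estimation; Missing data; Nuisance parameter.

## 1 Introduction

Suppose that $\theta_0$ indexes the most accurate rule in a parametric family for predicting a label $Y$ from covariates $X\in\mathbb R^d$. With complete data, the maximizer of the empirical accuracy typically converges at rate $n^{-1/3}$ (Kim and Pollard, 1990; Mohammadi and Van de Geer, 2005). Now let the label be observed only with probability $p(\gamma^TX)$, where the direction $\gamma$ is known and the function $p$ is not. For $d=2$ and $\gamma=(1,0)^T$, this is the main example of Delsol and Van Keilegom (2015, Section 6.1). They weight the observations by an estimate of $1/p$ and obtain the same limit as for known $p$, assuming that $p$ is continuously differentiable. We ask how much of this smoothness is needed.

For the mean of a missing response, questions of this kind have a long history. Robins and Ritov (1997) showed that uniform consistency is impossible without restrictions on the nuisance functions. Robins et al. (2008, 2009) developed higher order estimators and mixture lower bounds for Hölder classes. The role of the covariate density in related problems is studied by Aronow and Lopatto (2026) and Hou and Li (2026). For discontinuous criteria, Seo and Otsu (2018) give further sufficient conditions for cube-root type limits, and Liang et al. (2024) treat missing labels through a surrogate loss.

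In the usual lower bounds, the propensity and the regression function oscillate together. In our model this requires the distribution of $(X,Y)$ to oscillate along $\gamma$ near the decision boundary. One distribution can do so in many directions, but not in arbitrarily many. We therefore measure the size of the set of directions in which a given rate fails. We know of no earlier determination of its Hausdorff dimension.

For the cube-root rate and an $\alpha$-Hölder propensity, under the conditions of Section 3, the answer is
$$(1-3\alpha)_+$$
for every $d\ge2$. A histogram estimator of $p$ achieves this bound. Conversely, for every estimator there is a single distribution of $(X,Y)$ for which the rate fails on a set of directions of that dimension. For a merely measurable propensity and a rate $n^{-r}$, $r\le 1/3$, the answer is $2r/(1-r)$. For the remaining pairs $(\alpha,r)$ we obtain the exact answer when the density of $X$ is known, using a higher order estimator.

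Several tools come from earlier work. The Fourier estimate for projections is of the type used by Falconer (1982) and Peres and Schlag (2000). Removing bias with truncated products of histogram estimators follows the ideas of Robins et al. (2008), and our selection step is a tournament as in Birgé (2006) and Lugosi and Mendelson (2020). The lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999; Robins et al., 2009) and superposes perturbations along a sparse sequence of sample sizes (Ritov and Bickel, 1990). Its main difficulty is that the prior on the distribution of $(X,Y)$ must not depend on $\gamma$, while the moments must match for each $\gamma$ in a Cantor set.

Section 2 introduces the model. Section 3 treats the plug-in estimator and Section 4 the higher order estimator. The lower bound is stated in Section 5, and Section 6 gives two examples. All proofs are in the Appendix.

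## 2 Notations and definitions

Let $d\ge2$, $Y\in\{0,1\}$ and $b(x)=2P(Y=1\mid X=x)-1$. Write $x=(x',x_d)$ and $W=[-1,1)^d$. The rule with parameter $\theta$ predicts $1$ on
$$A_\theta=\{x\in W:\ x_d\ge g_\theta(x')\}.$$
Thus rules are compared on the window $W$, which may contain the whole support of $X$. Put
$$m_\theta(X,Y)=1\{Y=1,X\in A_\theta\}+1\{Y=0,X\notin A_\theta\},\qquad M(\theta)=E\,m_\theta(X,Y).$$
Let $\gamma$ be a unit vector and $S=\gamma^TX$. We observe $n$ independent copies of $(X,\Delta,\Delta Y)$, where $\Delta\in\{0,1\}$ and
$$P(\Delta=1\mid X,Y)=p(S).$$
For $0<\alpha\le1$, let $\mathcal P_\alpha$ be the set of $\alpha$-Hölder functions $p$ with $0<\inf p\le p\le1$. In $\mathcal P_0$, Hölder continuity is replaced by Borel measurability. Define
$$M_n(\theta,p)=\frac1n\sum_{i=1}^n\frac{\Delta_i\,m_\theta(X_i,Y_i)}{p(S_i)},\qquad B_n(\theta,p)=M_n(\theta,p)-M_n(\theta_0,p),$$
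with $0/0=0$. Divide the line into bins of length $(\log n)^2/n$. Let $\widehat p(s)$ be the proportion of observed labels in the bin containing $s$, and let $\widehat\theta$ maximize $M_n(\cdot,\widehat p)$.

For an integrable function $u$ on $\mathbb R^d$, $R_\gamma u(s)$ denotes its integral over the hyperplane $\gamma^Tx=s$. If $X$ has density $f$, then $S$ has density $f_\gamma=R_\gamma f$. Dimension always means Hausdorff dimension. Outer probabilities are used where necessary.

## 3 The plug-in estimator

We work under the following assumptions.

**(A1)** $X$ has a bounded density $f$ with bounded support.

**(A2)** The parameter set $\Theta$ is a compact subset of a Euclidean space, and $(\theta,x')\mapsto g_\theta(x')$ is Lipschitz on $\Theta\times[-1,1]^{d-1}$, with constant $L$.

**(A3)** For some $\theta_0\in\Theta$ and $c>0$, $M(\theta_0)-M(\theta)\ge c\|\theta-\theta_0\|^2$ on $\Theta$.

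Let $J$ be the smallest closed interval with $P(X\in W,\ S\notin J)=0$. We call $\gamma$ *admissible* if $f_\gamma$ is bounded away from zero almost everywhere on $J$.

**Remark 1**

(i) Neither $f$ nor $b$ has to be continuous, and the family need not contain the Bayes rule.

(ii) All directions are admissible if $f$ is bounded away from zero on a neighborhood of the closure of $W$.

**Theorem 1** *Assume (A1)–(A3), and let $0\le\alpha\le1$ and $0<r\le1/3$. There is a set of directions of dimension at most*
$$t_*=\frac{2(r-\alpha)_+}{1-r}$$
*such that the following holds for every admissible $\gamma$ outside this set and every $p\in\mathcal P_\alpha$.*

*(i) $\widehat\theta-\theta_0=O_P(n^{-r})$.*

*(ii) If $r=1/3$, then for every $K>0$,*
$$\sup_{\|\theta-\theta_0\|\le Kn^{-1/3}}|B_n(\theta,\widehat p)-B_n(\theta,p)|=o_P(n^{-2/3}).$$

*If $\alpha>r$, then (i) holds for all admissible $\gamma$, and (ii) holds for all admissible $\gamma$ with $\gamma_d=0$.*

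Part (ii) transfers the limit distribution for known $p$ to $\widehat\theta$. Suppose that $\theta_0$ is interior and that $u\mapsto n^{2/3}B_n(\theta_0+n^{-1/3}u,p)$ converges weakly on compact sets to a continuous process with a unique maximizer. Then $n^{1/3}(\widehat\theta-\theta_0)$ converges to that maximizer, by the argmax theorem (Van der Vaart and Wellner, 1996, Theorem 3.2.2).

## 4 A higher order estimator

For $t>0$ and integers $m\ge1$, let
$$\kappa_m(t)=\frac{r(2+t)}{t+2m\alpha},\qquad 
\Phi(t)=\sup_{m\ge1}\Big\{m(\kappa_m(t)-1)+\Big[\Big(1-\frac{2\alpha}t\Big)\kappa_m(t)-1\Big]_+\Big\},$$
and define, with $\sup\emptyset=0$,
$$D(\alpha,r)=\sup\{t>0:\ \Phi(t)>1-3r\}.$$

**Remark 2**

(i) We have $\Phi(t)>0$ exactly when $\kappa_1(t)>1$, that is, when $t<t_*$. If also $\alpha=0$, then $\Phi(t)=\infty$. Hence $D\le t_*$, with equality in the two cases
$$D(\alpha,1/3)=(1-3\alpha)_+,\qquad D(0,r)=\frac{2r}{1-r}.$$

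(ii) If $\alpha>0$, only the finitely many $m<r/\alpha$ can contribute a positive term to $\Phi$. By continuity, $D<t_*$ when $0<\alpha<r<1/3$.

**Theorem 2** *Let $0\le\alpha\le1$ and $0<r\le1/3$. There is an estimator $\widetilde\theta$, which uses $\alpha,r,\gamma$ and $f$, with the following property. For each distribution satisfying (A1)–(A3), there is a set of directions of dimension at most $D(\alpha,r)$ such that $\widetilde\theta-\theta_0=O_P(n^{-r})$ for every admissible $\gamma$ outside this set and every $p\in\mathcal P_\alpha$.*

## 5 Lower bound

It suffices to consider the following submodel.

**(B)** $X$ is uniform on $[-2,2]^d$, $\Theta=[-1/2,1/2]$ and $g_\theta\equiv\theta$. The function $b$ is continuous with $|b|\le1/3$. The criterion $M$ is twice continuously differentiable, with $M''<0$ on $\Theta$ and an interior maximizer $\theta_0$.

**Remark 3** Under (B), assumptions (A1)–(A3) hold, $f$ is known and all directions are admissible. If $p$ were known, the maximizer of $M_n(\cdot,p)$ would have the cube-root rate in every direction.

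**Theorem 3** *Let $0\le\alpha\le1$ and $0<r\le1/3$ satisfy $D(\alpha,r)>0$. Let $\theta_n^*$ be any sequence of Borel functions of $\gamma$ and the data. There exist a distribution of $(X,Y)$ satisfying (B) and a set $\Gamma$ of directions of dimension at least $D(\alpha,r)$ such that, for every $\gamma\in\Gamma$, some continuous $p\in\mathcal P_\alpha$ with $1/3\le p\le2/3$ gives*
$$\limsup_{n\to\infty}P\big(|\theta_n^*-\theta_0|\ge n^{-r}\log n\big)\ge\frac14. \tag{1}$$
*If $X$ is instead uniform on $W$, there are $b$ and $p$ with the same properties for which (1) holds at $\gamma=(1,0,\dots,0)^T$.*

Neither the distribution nor $p$ depends on $n$. Thus Theorem 2 is sharp for all $(\alpha,r)$. Theorem 1, which does not use $f$, is sharp when $r=1/3$ or $\alpha=0$. We do not determine the exact dimension for unknown $f$ when $0<\alpha<r<1/3$.

## 6 Examples

### 6.1 Missingness driven by one of two covariates

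Take $d=2$ and $\gamma=(1,0)^T$, as Delsol and Van Keilegom do. Assume (A1)–(A3), with $X\in W$ almost surely and the density of $X_1$ bounded away from zero on its support, an interval. By Theorem 1, any Hölder exponent above $1/3$ gives the rate and the limit available for known $p$. By the last part of Theorem 3, no estimator guarantees that rate for an exponent below $1/3$, even with uniform covariates and a twice continuously differentiable criterion. The class probability in this counterexample is continuous, but we do not claim that it is differentiable.

### 6.2 A score with random weights

Let $d\ge3$, assume (A1)–(A3), and suppose that all directions are admissible. Draw $\gamma$ from any distribution with a density on the sphere, however concentrated. Sets of dimension one have probability zero. Hence, almost surely, $\widehat\theta$ has the cube-root rate for every $p\in\mathcal P_0$, including those chosen after seeing $\gamma$. For $d=2$, the same argument gives every rate $n^{-r}$ with $r<1/3$.

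## Appendix: Proofs

Rescale $\Theta$ to have diameter at most one. Let $\Pi_h$ denote Lebesgue averaging over a grid of intervals of length $h$, with any origin. Put
$$\psi_\theta=m_\theta-m_{\theta_0},\qquad q_\theta=R_\gamma\{fb(1_{A_\theta}-1_{A_{\theta_0}})\},$$
$$T_\delta=\{x:\ x'\in[-1,1]^{d-1},\ |x_d-g_{\theta_0}(x')|\le L\delta\},\qquad F_\delta=R_\gamma1_{T_\delta}.$$
Then $E\psi_\theta=\int q_\theta=M(\theta)-M(\theta_0)$. For $\|\theta-\theta_0\|\le\delta\le1$, we have $|q_\theta|\lesssim F_\delta\lesssim1$ and $\int F_\delta\lesssim\delta$. The following lemma is proved at the end.

**Lemma 4** *Assume (A1)–(A2), and let $t\in(0,2)$, $t\ne1$. There is a set $N_t$ of zero $t$-dimensional Hausdorff measure with the following property. For $\gamma\notin N_t$, uniformly in $0<h\le\ell\le\delta\le1$ and $\|\theta-\theta_0\|\le\delta$, we have $\|f_\gamma-\Pi_hf_\gamma\|_2\lesssim h^{t/2}$ and*
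$$\|F_\delta\|_2\lesssim\delta^{1-t/2}\log\tfrac2\delta,\qquad \|q_\theta-\Pi_hq_\theta\|_1\lesssim\delta(h/\delta)^{t/2}\log^2\tfrac2h\qquad(t<1), \tag{2}$$
$$\|F_\delta\|_2\lesssim\delta,\qquad \|q_\theta-\Pi_hq_\theta\|_1\lesssim\ell+(\delta h)^{1/2}(h/\ell)^{(t-1)/2}\log^2\tfrac2h\qquad(t>1). \tag{3}$$
*The constants may depend on $\gamma$.*

### Proof of Theorem 1

Take $t_i\in(t_*,2)$ decreasing to $t_*$, with $t_i<1$ if $t_*<1$. The exceptional set is $\bigcap_iN_{t_i}$. Fix an admissible $\gamma\notin N_t$, where $t$ is one of the $t_i$. Let $h=(\log n)^2/n$, $n^{-r}\le\delta\le1$ and $\|\theta-\theta_0\|\le\delta$.

At most two bins meet $J$ without being contained in it. The weights $\Delta_i/\widehat p(S_i)$ in a bin sum to at most its number of observations. These two bins therefore contribute $O(h)=o(n^{-2/3})$ in expectation, uniformly in $\theta$, to each criterion difference. We discard them and work with the bins $I\subset J$.

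For $s\in I$, let $\bar p(s)=P(\Delta=1\mid S\in I)$ and $\bar\psi_\theta(s)=E(\psi_\theta\mid S\in I,\Delta=1)$. By Bernstein's inequality, for large $C$ the event
$$\Omega_n=\{\|1/\widehat p-1/\bar p\|_\infty\le C(\log n)^{-1/2}\}$$
has probability tending to one. On it, $P_n(\Delta\bar\psi_\theta/\widehat p)=P_n\bar\psi_\theta$, where $P_n$ is the empirical measure. Hence
$$\begin{aligned}B_n(\theta,\widehat p)-E\psi_\theta={}&(P_n-P)\frac{\Delta\psi_\theta}p+(P_n-P)\Big[\Delta\Big(\frac1{\bar p}-\frac1p\Big)\psi_\theta\Big]+(P_n-P)\Big[\Big(1-\frac\Delta{\bar p}\Big)\bar\psi_\theta\Big]\\&+P_n\Big[\Delta\Big(\frac1{\widehat p}-\frac1{\bar p}\Big)(\psi_\theta-\bar\psi_\theta)\Big]+\int\frac{p-\bar p}{\bar p}\,q_\theta .\end{aligned} \tag{4}$$

*The bias.* Since $\int_I(p-\bar p)f_\gamma=0$, in the last term we may replace $q_\theta$ by
$$q_\theta-\frac{\Pi_hq_\theta}{\Pi_hf_\gamma}f_\gamma=(q_\theta-\Pi_hq_\theta)-\frac{\Pi_hq_\theta}{\Pi_hf_\gamma}(f_\gamma-\Pi_hf_\gamma).$$
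That term is thus bounded by a constant times
$$h^\alpha\big\{\|q_\theta-\Pi_hq_\theta\|_1+\|F_\delta\|_2\|f_\gamma-\Pi_hf_\gamma\|_2\big\}.$$
For $t<1$, this is $O(h^{\alpha+t/2}\delta^{1-t/2}\log^2n)=o(n^{-r}\delta)$, uniformly in $\delta$, because $t>t_*$. For $t>1$ we have $r=1/3$, and (3) with $\ell=n^{-5/6}$ gives the same conclusion. If $\alpha>r$, the trivial bound $O(h^\alpha\delta)$ suffices in every admissible direction.

*The random terms.* By (A1)–(A2), the class $\{\psi_\theta:\|\theta-\theta_0\|\le\delta\}$ is covered by $O(u^{-C})$ brackets of $L_2$-size $u\sqrt\delta$, for $0<u\le1$. This remains true after conditional averaging or multiplication by a fixed bounded function. Suppose that the resulting class has an envelope of norm at most $a\sqrt\delta$, with $a\lesssim1$. The bracketing maximal inequality (Van der Vaart and Wellner, 1996, Theorem 2.14.2) then bounds the expected supremum of $|P_n-P|$ by a constant times
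$$\sqrt{\delta/n}\int_0^a\sqrt{1+\log_+(1/u)}\,du\lesssim\sqrt{a\delta/n}. \tag{5}$$
So the first three terms of (4) have expected suprema $O(\sqrt{\delta/n})$.

For the fourth term, condition on the bin memberships and the $\Delta_i$. These determine $\widehat p$, and the summands become independent and centered. Apply symmetrization and the contraction principle on $\Omega_n$, remove the conditioning, and apply (5) to the symmetrized class. The resulting bound is $O(\sqrt{\delta/(n\log n)})$.

As $\sqrt{\delta/n}\le n^{-r}\delta$, the expected supremum of (4) on $\Omega_n$ is $O(n^{-r}\delta)$. By (A3) and Markov's inequality on dyadic shells,
$$P(\|\widehat\theta-\theta_0\|>2^jn^{-r})\le P(\Omega_n^c)+C2^{-j}.$$
This proves (i).

For (ii), take $\delta=Kn^{-1/3}$. By (5), it suffices that the second and third classes in (4) have envelopes of squared norm $o(\delta)$. For the third, the squared norm is $O(\|F_\delta\|_2^2)=o(\delta)$, by (2) or (3). This also holds whenever $\gamma_d=0$, since then $F_\delta\lesssim\delta$. For the second, it is $O(\int(\bar p-p)^2F_\delta)$. This is $O(h^{2\alpha}\delta)$ if $\alpha>0$. If $\alpha=0$, it is $O(\|\bar p-p\|_2\,\delta)$ by (3), and $\|\bar p-p\|_2\to0$ because continuous functions are dense in $L_2(J)$. □

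### Proof of Theorem 2

By Theorem 1 and Remark 2, we may assume that $\alpha>0$ and $r<1/3$. Where it is positive, $\Phi$ is the maximum of finitely many nonconstant rational functions. Thus $\Phi(t)<1-3r$ for all but finitely many $t\in(D,1)$. Fix such a $t$ and an admissible $\gamma\notin N_t$. Put $\beta=t/2$ and $E=r(1+\beta)+\eta$, where $\eta\in(0,1/4)$ will be small.

We first estimate a difference $M(\theta')-M(\theta)=\int q$, where $q=q_{\theta'}-q_\theta$. For the analysis, suppose that both parameters are within $\delta\ge n^{-r}$ of $\theta_0$. The estimator will not use $\delta$.

*Step 1: a polynomial approximation.* Let $N=\lceil n^\eta\rceil$. At level $j\ge1$, divide $J$ into $N^j$ equal intervals, with averaging operator $\Pi^j$. Set
$$p_j=\Pi^jp,\qquad v_j=\Pi^j(pq),\qquad q_j=v_j/p_j,\qquad d_j=p_{j+1}-p_j.$$
Only boundedly many levels are used. With $A=\delta^{1-\beta}\log^2n$, Hölder continuity and (2) give
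$$\|p-p_j\|_\infty\lesssim N^{-\alpha j},\qquad\|q-q_j\|_1\lesssim AN^{-\beta j}.$$
For intervals longer than $\delta$, the second bound is trivial.

Let $w_j=p_{j+1}(q_{j+1}-q_j)$, so that $\Pi^jw_j=0$. For $1\le i\le j$, define
$$Q_{j,i}=p_i(v_{j+1}-v_j)-v_id_j=p_i\{w_j+(q_j-q_i)d_j\}.$$
Then
$$\int(q_{j+1}-q_j)=\int w_j\Big(\frac1{p_{j+1}}-\frac1{p_j}\Big)=-\int\frac{Q_{j,j}\,d_j}{p_j^2p_{j+1}}, \tag{6}$$
$$\|Q_{j,j}\|_1\lesssim AN^{-\beta j},\qquad\|Q_{j,j}-Q_{j,i}\|_1\lesssim AN^{-\min(\alpha i+\beta j,\ \beta i+\alpha j)}. \tag{7}$$
Up to an error $O(An^{-E})$, $\int q$ equals $\int v_1/p_1$ plus boundedly many terms (6).

Histograms of $S$ with weights $\Delta/f_\gamma(S)$ and $\Delta(m_{\theta'}-m_\theta)$ are unbiased for $p_j$ and $v_j$. Let $\tilde p$ be this estimator of $p_1$, computed from half of the data. We have $E\|\tilde p-p_1\|_\infty^2\lesssim N^2/n$. Hence, with probability tending to one, $d_0=p_1-\tilde p$ satisfies $\|d_0\|_\infty\le N^{-\alpha}$. Condition on such a $\tilde p$.

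Expand $1/p_1$ and $1/(p_j^2p_{j+1})$ about $\tilde p$ in powers of $d_0,\dots,d_j$, to a fixed degree that leaves a remainder $O(n^{-E})$. For a monomial $\prod_ld_{i_l}$ arising in (6), put $\kappa=j\eta$, $o_l=i_l\eta$ and $O=\sum_lo_l$. Keep the corresponding term only if
$$(\beta+\alpha)\kappa+\alpha O<E. \tag{8}$$
In a kept term, replace $Q_{j,j}$ by $Q_{j,i}$, where $i$ is the smallest element of $\{1,\dots,j\}$ with
$$\min(\alpha i\eta+\beta\kappa,\ \beta i\eta+\alpha\kappa)+\alpha\kappa+\alpha O\ge E.$$
Take $i=j$ if there is none. By (7), the total error is
$$O(An^{-E})=o(\delta^2). \tag{9}$$
Moreover, $\kappa'=(i-1)\eta$ is either zero or satisfies
$$\min(\alpha\kappa'+\beta\kappa,\ \beta\kappa'+\alpha\kappa)+\alpha\kappa+\alpha O<E. \tag{10}$$

*Step 2: the variance.* After multiplying out, we have a bounded number of integrals $\int c\,u_0\cdots u_k$. Here $c$ is known and bounded, one $u_l$ is some $v_j$, and the others are of the form $p_j$. Order the factors by increasing level $j_l$. Estimate each by its histogram $\widehat u_l$, using separate subsamples of size $n'\asymp n/\log^2n$. With $\lambda_j=1+N^j/n'$, we have pointwise
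$$E\widehat p_j^{\,2}\lesssim\lambda_j,\qquad E\widehat v_j^{\,2}\lesssim\lambda_j\Pi^jF_\delta,\qquad v_j^2\lesssim\Pi^jF_\delta.$$

The estimation error is $\sum_l\int G_l(\widehat u_l-u_l)$, where $G_l=c\prod_{l'<l}\widehat u_{l'}\prod_{l'>l}u_{l'}$. Given the earlier subsamples, its $l$th term is a centered average. Its conditional variance is $O(\int G_l^2\,\Pi^{j_l}F_\delta/n')$ for the $v$-factor, and $O(\int G_l^2/n')$ otherwise. Thus the variance is $O((\delta/n')\prod_{l<k}\lambda_{j_l})$. Note that a factor of highest level is absent from this product.

The factors of a kept term have levels at most $j+1$, $j+1$, $i$ and the $i_l+1$. By (8), fewer than $2E/\alpha$ of the $o_l$ exceed $1/2$. The variance is therefore $O(\delta n^{-1+\mathcal C+C\eta})$, where $C$ does not depend on $\eta$ and
$$\mathcal C=(\kappa-1)_++(\kappa'-1)_++\sum_l(o_l-1)_+.$$
The terms coming from $\int v_1/p_1$ obey this bound with $\mathcal C=0$.

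*Step 3: a bound for $\mathcal C$.* In this step, let $\kappa_m=E/(\beta+m\alpha)$ and $x=\alpha/\beta$. We show that $\mathcal C$ is at most the positive part of $\Phi(t)$ computed with these $\kappa_m$.

Since $\kappa',o_l\le\kappa$, we may assume $\kappa>1$. Delete the $o_l\le1$, which preserves (8) and (10). Let $m$ be the number, and $z\le\kappa$ the mean, of the remaining $o_l$ together with $\kappa$. By (8), $z\le\kappa_m$. This settles the case $\kappa'\le1$.

If $\kappa'>1$, then $\mathcal C=(m+1)(\bar z-1)$, where $\bar z=(mz+\kappa')/(m+1)$. There are three cases.

- If $x\ge1$, then (10) reads $\beta\kappa+\alpha(m+1)\bar z<E$. Hence $\bar z\le\kappa_{m+1}$.
- If $\frac m{m+1}<x<1$, then (10) reads $\kappa'+x\kappa+xmz<E/\beta$. Since $x\kappa\ge(x-\frac m{m+1})\kappa'+\frac m{m+1}z$, the left side is at least $(1+(m+1)x)\bar z$. Again $\bar z\le\kappa_{m+1}$.
- If $x\le\frac m{m+1}$, the same form of (10) and $\kappa\ge z$ give
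$$mz+\kappa'\le E/\beta+(m-(m+1)x)z\le(m+1-x)\kappa_m.$$

This proves the claim. For small $\eta$ we therefore have $\mathcal C+C\eta<1-3r$, and the variance is $o(\delta n^{-3r})=o(\delta^4)$. Together with (9), the root mean squared error is $o(\delta^2)$, uniformly in $\delta\ge n^{-r}$.

*Step 4: selection.* Take a $1/n$-net of $\Theta$ of polynomial size. For each pair of net points, compute the above estimate on an odd number, of order $\log^2n$, of disjoint blocks. Say that $\theta'$ beats $\theta$ if the median estimate of $M(\theta')-M(\theta)$ is nonnegative. The estimates are antisymmetric, so one point of each pair beats the other. Let $\widetilde\theta$ minimize the largest distance to a point that beats it.

Let $\theta_*$ be a net point nearest to $\theta_0$. If $\delta=\|\theta-\theta_0\|\ge n^{-r}$, then $M(\theta_*)-M(\theta)\ge c\delta^2-O(1/n)$. By the inequalities of Chebyshev and Hoeffding, $\theta$ beats $\theta_*$ with probability at most $e^{-c'\log^2n}$. With probability tending to one, no such $\theta$ does. Then the largest distance is at most $2n^{-r}$ for $\theta_*$, and hence for $\widetilde\theta$. One of these two points beats the other, so $\|\widetilde\theta-\theta_0\|\le3n^{-r}$.

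Finally we remove the dependence on $t$. Take permissible values $t_i\downarrow D$. For each $i$, the convergence just proved is uniform over all models whose constants, including that of the second bound in (2) and the reciprocals of the lower bounds, are at most $i$. That bound persists, with the same constant, when $t$ decreases. Using $t_{i(n)}$, with $i(n)\to\infty$ slowly enough, therefore gives one estimator that works outside $\bigcap_iN_{t_i}$. □

### Proof of Theorem 3

We use the directions $\gamma_\tau$ proportional to $(1,0,\dots,0,\tau)^T$, $0\le\tau\le1$, and call closed intervals of slopes *arcs*. Steps 1–4 construct a perturbation that hides a sign $\sigma$ at one large sample size $n$. Step 5 superposes such perturbations.

*Step 1: scales.* Fix $t$ with $\Phi(t)>1-3r$. Then $t<1$. We can choose $m\ge1$ and $1<\kappa<\kappa_m(t)$ so that one of the following holds:

(I) $m(\kappa-1)>1-3r$;

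(II) $\alpha>0$, $\kappa':=(1-2\alpha/t)\kappa>1$ and $m(\kappa-1)+\kappa'-1>1-3r$.

When $\alpha=0$, a large $m$ gives (I). Put
$$h=n^{-\kappa},\quad\delta=n^{-r}\log n,\quad w=\delta\log n,\quad\rho=h^\alpha/\log n,\quad a=\delta\rho^{-m}\log n,\quad a'=a/\rho.$$
Let $H=h$ in case (I) and $H=n^{-\kappa'}$ in case (II). Fix an integer $K$ with $n(nH)^K\to0$.

Suppose we are given $O((w/h)^t)$ disjoint *fine* arcs of length $h/w$. In case (II), suppose that they lie within $O((w/H)^t)$ disjoint *coarse* arcs of length $H/w$. In case (I), everything below involving coarse arcs, $a'$ or the variables $V$ is omitted. Since $\kappa<\kappa_m(t)$, for some $\epsilon>0$,
$$a^2(w/h)^t+a'^2(w/H)^t\lesssim n^{-\epsilon}. \tag{11}$$

We are also given a number $\vartheta$, a function $b_-$ with $|b_-|\le1/3$ and, for each $\tau$, a propensity $p_-$ with values in $[1/3,2/3]$. Write $z=x_d-\vartheta$ and $s_\tau=x_1+\tau z$. The latter is an affine function of $\gamma_\tau^Tx$. All estimates in Steps 2–4 are uniform in $\tau,\vartheta,b_-,p_-$.

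*Step 2: the perturbation of $b$.* Let $\chi$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Let $\omega$ be smooth, supported in $(-3,3)\times(-2,2)$ and equal to one on $\mathcal R=[-2,2]\times[-1,1]$. Let $e_l$, $l\in\mathbb Z^2$, be the real trigonometric basis on $[-3,3]^2$ multiplied by $(1+|l|)^{-4}\omega$. Then $\sum_l\|e_l\|_{C^1}<\infty$. Every smooth $g$ supported in $\mathcal R$ can be written as $\sum_lc_le_l$ with $\|c\|_1\lesssim\|g\|_{C^7}$.

Let $\tau'$ and $\tau''$ run over the left endpoints of the fine and coarse arcs. With all $\zeta$'s and $V$'s independent and uniform on $[-1,1]$, define
$$\xi(x)=a\sum_{\tau'}\sum_{I\in\mathbb Z}\sum_l\zeta_{\tau',I,l}\,e_l\Big(\frac{s_{\tau'}}h-I,\frac zw\Big)+a'\chi\Big(\frac zw\Big)\sum_{\tau''}\sum_{I'\in\mathbb Z}\sum_{e=0}^1V_{\tau'',I',e}\,\omega\Big(\frac{s_{\tau''}}H-I',\frac zw\Big).$$
Let $\bar\xi(x_d)=\frac12\int_{-1}^1\xi\,dx_1$. For an independent uniform sign $\sigma$, put
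$$b_+=b_-+\sigma\delta\chi(z/w)+(\xi-\bar\xi)\,1\{\|\xi\|_\infty\le1/\log n\}, \tag{12}$$
with the supremum taken over $[-2,2]^d$. This random function does not depend on the true direction.

At each $x$, the squared coefficients of the random variables in $\xi(x)$ sum to $O(n^{-\epsilon})$, by (11). The Lipschitz constant of $\xi$ is at most a power of $n$. Hoeffding's inequality on a net therefore gives $P(\|\xi\|_\infty>n^{-\epsilon/4})\to0$. Also $E\bar\xi(x_d)^2\lesssim H=o(1/n)$, uniformly in $x_d$.

*Step 3: the perturbation of $p$.* Fix $\tau$ in a fine arc, and let $\tau',\tau''$ now denote the endpoints of its own arcs. Write $\zeta_I=(\zeta_{\tau',I,l})_l$. Write $V_I=V_{\tau'',I',e}$, where $I'$ is a nearest integer to $hI/H$ and $e$ is the parity of $I$. Consecutive indices $I$ thus use different variables $V_I$.

Choose a smooth $\varphi\ge0$, supported in $(-1,1)$, with $\sum_{I\in\mathbb Z}\varphi(\cdot-I)^{m+1}=1$. Put $\varphi_I(x)=\varphi(s_\tau/h-I)$, and call $\{\varphi_I>0\}$ *cell $I$*. On that cell, the coefficient of $V_I$ in $\xi$ is exactly $a'\chi(z/w)$. Define
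$$p_+=p_-\prod_I(1+\rho U_I\varphi_I), \tag{13}$$
where the $U_I\in[-1,1]$ are specified next. The supremum norm and the $\alpha$-Hölder seminorm of $\log(p_+/p_-)$ are $O(1/\log n)$.

Let $P_0=1,P_1,\dots$ be the orthonormal polynomials of the uniform law on $[-1,1]$. For $0\le k\le m+1$, write
$$y^{m+1}P_k\Big(-\frac1{\rho y}\Big)=G_k(y)+c_*\rho^{-m-1}1\{k=m+1\}. \tag{14}$$
Here $c_*$ is a constant, and $G_k$ is a polynomial with $G_k(0)=0$ and coefficients $O(\rho^{-\min(k,m)})$. Set $g_{I,k}=\delta\chi(z/w)G_k(\varphi_I)$, so that
$$\sum_Ig_{I,0}=\delta\chi(z/w).$$
In the coordinates $(u,y)=(s_{\tau'}/h-I,z/w)$, we have $\varphi_I=\varphi(u+\nu y)$, with $\nu=(\tau-\tau')w/h\in[0,1]$. So $g_{I,k}$ is supported in $\mathcal R$. Adding $g_{I,k}$ to $\xi$ therefore amounts to shifting $\zeta_I$ by a vector $c_k$ with $\|c_k\|_1=O(1/\log n)$.

On polynomials, such shifts can be imitated by bounded weights. For independent scalar uniform variables $\zeta,\zeta'$ and $|c|\le1$, the weight $\sum_{k\le K}P_k(\zeta)EP_k(\zeta'+c)$ is $1+O(|c|)$. Integrating a polynomial $Q$ of degree at most $K$ against it gives $EQ(\zeta+c)$. Taking products over the coordinates yields, for $\|c\|_1\le1$, a weight $\Lambda_c=1+O(\|c\|_1)$ with
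$$E[\Lambda_c(\zeta_I)Q(\zeta_I)]=EQ(\zeta_I+c). \tag{15}$$
By uniform convergence, this holds for every polynomial $Q$ of degree at most $K$ in finitely many values of $\xi$.

Choose constants $\iota_0,\dots,\iota_K$ such that $Q'(0)=\sum_j\iota_jQ(j)$ for univariate polynomials of degree at most $K$. They sum to zero. For small $c,c'$, the weight $\Lambda_{c,c'}=\sum_j\iota_j\Lambda_{c+jc'}$ is thus $O(\|c\|_1+\|c'\|_1)$, and
$$E[\Lambda_{c,c'}(\zeta_I)Q(\zeta_I)]=E\,\partial_{c'}Q(\zeta_I+c). \tag{16}$$
Likewise, $\pi=\sum_{k\le K}P_k\,EP_k'(V)$ is an odd polynomial with $E[\pi(V)Q(V)]=EQ'(V)$ for $\deg Q\le K$.

Given $(\sigma,\zeta,V)$, let the $U_I$ be independent, with densities $1+\sum_{k=1}^{m+1}Z_{I,k}P_k$ relative to the uniform law, where
$$Z_{I,k}=\int_0^\sigma\Big\{\Lambda_{(y-\sigma)c_0,\,c_k}(\zeta_I)+1\{k=m+1\}\frac{c_*\pi(V_I)}{\log n}\Lambda_{(y-\sigma)c_0}(\zeta_I)\Big\}\,dy.$$
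As $Z_{I,k}=O(1/\log n)$, these are probability densities for large $n$.

*Step 4: the sign cannot be detected.* We claim that the total variation distance between the laws of the $n$ observations given $\sigma=1$ and given $\sigma=-1$ tends to zero.

Condition on the variables belonging to arcs other than those of $\tau$. The arcs of $\tau$ contribute only $O(a+a')$ to $\xi$. So with probability tending to one, the conditioning forces the indicator in (12) to equal one. Omitting $\bar\xi$ costs $O(nH)=o(1)$ in expected squared Hellinger distance. We may therefore take
$$b_+=b^0+\sigma\sum_Ig_{I,0},\qquad b^0=b_-+\xi.$$

Condition also on $X_1,\dots,X_n$. Join two points when their values of $s_\tau$ differ by at most $12H$, and call the connected components *clusters*. Group the variables $\zeta_I,U_I,V_I$ according to $I'$. Given $\sigma$, the groups are independent, and group $I'$ affects only points with $|s_\tau-HI'|\le6H$. Hence the outcomes $(\Delta,\Delta Y)$ in different clusters are independent. With probability $1-O(n(nH)^K)$, every cluster has at most $K$ points.

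Fix a cluster $\{x_j\}$ and its outcomes. Its likelihood $\mathcal L$ is a product of factors $1-p_+(x_j)$ or $p_+(x_j)(1\pm b_j)/2$. We regard $\mathcal L$ as a polynomial in the $b_j$ and the $\rho U_I$. Its degree and coefficients are bounded. Introduce the commuting operators
$$T_{I,k}=\sum_jg_{I,k}(x_j)\frac\partial{\partial b_j},\qquad E_{I,k}\mathcal L=\frac12\int_{-1}^1\mathcal L\,P_k(U_I)\,dU_I,$$
$$\mathcal A_I=\sum_{k=0}^{m+1}T_{I,k}E_{I,k}+\frac{c_*\pi(V_I)}{\log n}E_{I,m+1}.$$
The operator $e^{yT_{I,0}}$ shifts $b$ by $yg_{I,0}$. Integrate out the $U_I$, apply (15) and (16) to each $\zeta_I$, and use $e^{\sigma T}=1+\int_0^\sigma e^{yT}T\,dy$. The probability of the given outcomes becomes
$$\mathcal L_\sigma=E\Big[\prod_I\Big(E_{I,0}+\int_0^\sigma e^{yT_{I,0}}\mathcal A_I\,dy\Big)\mathcal L\ \Big|_{b_j=b^0(x_j)}\Big]. \tag{17}$$
The expectation is over the uniform variables $\zeta,V$. The product runs over the at most $2K$ cells that meet the cluster.

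Suppose that cell $I$ contains at most $m+1$ points, one of them $x_j$. Then $\partial\mathcal L/\partial b_j$ has degree at most $m+1$ in $U_I$. It contains the factor $p_+(x_j)$, so it vanishes at $U_I=-1/(\rho\varphi_I(x_j))$. Expanding it in the $P_k$ and using (14) gives
$$\Big\{\sum_{k=0}^{m+1}G_k(\varphi_I(x_j))E_{I,k}+c_*\rho^{-m-1}E_{I,m+1}\Big\}\frac{\partial\mathcal L}{\partial b_j}=0. \tag{18}$$
We now establish three facts.

(a) *If every cell contains at most $m$ points of the cluster, then $\mathcal L_1=\mathcal L_{-1}$.* Indeed $E_{I,m+1}\mathcal L=0$, so (18) gives $\mathcal A_I\mathcal L=0$ for all $I$.

(b) *In case (II), the same holds if the cluster has exactly $m+1$ points.* Cells with at most $m$ points are handled as in (a). At most two cells contain all the points. They are consecutive, so their variables $V_I$ are distinct. In (17) we may thus replace each $\pi(V_I)$ by $\partial/\partial V_I=a'\sum_j\chi(z_j/w)\partial/\partial b_j$. Since $a'/\log n=\delta\rho^{-m-1}$, (18) shows that the resulting $\mathcal A_I$ annihilates $\mathcal L$.

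(c) *Always $|\mathcal L_1-\mathcal L_{-1}|\lesssim\delta\,1\{|z_j|\le w\text{ for some }j\}$.* The operator $E_{I,k}$ produces a factor $O(\rho^k)$. So $T_{I,k}E_{I,k}$ produces $O(\delta)$, as does $e^{yT_{I,0}}-1$. Up to $O(\delta)$, the factors in (17) can thus be replaced by
$$E_{I,0}+\sigma c_*\pi(V_I)E_{I,m+1}/\log n.$$
In every term containing some $E_{I,m+1}$, delete from $b^0$ the contribution of the coarse arc of $\tau$. This costs $O(a'\rho^{m+1}/\log n)=O(\delta)$. The result does not depend on $\sigma$, since $\pi$ is odd and the $V$'s are symmetric. All these errors vanish if $\chi(z_j/w)=0$ for every $j$.

The probabilities $\mathcal L_\sigma$ are bounded away from zero. Each cluster therefore has squared Hellinger distance $O(\delta^2)$. The distance is zero unless the cluster has $m+1$ points in one cell, a point with $|z|\le w$ and, in case (II), at least $m+2$ points.

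Counting tuples of points, the expected number of such clusters is $O(nw(nh)^m)$ in case (I) and $O(nw(nh)^m\,nH)$ in case (II). Squared Hellinger distance is subadditive over products, and $nw\delta^2=n^{1-3r}\log^4n$. So (I) or (II) proves the claim.

*Step 5: one distribution.* Take $t_i\to D(\alpha,r)$ with $\Phi(t_i)>1-3r$. We perform the construction for $t_i$ at sample size $n_i$, with fresh random variables, and attach the index $i$ to its quantities. Start from $b_0=x_d/8$, $p_0=1/2$ and $\vartheta_0=0$. Stage $i$ maps $(b_{i-1},p_{i-1})$ to $(b_i,p_i)$ by (12) and (13), with $\vartheta=\vartheta_{i-1}$. Put $\vartheta_i=\vartheta_{i-1}-8\sigma_i\delta_i$.

The arcs are nested, starting from $[0,1]$ with mass one. Each stage adds a coarse generation, in case (II), and then a fine generation. To form a generation of length $\lambda$ at stage $i$, divide each current arc, of mass $\mu_0$, into $\lceil\mu_0\lambda^{-t_i}\rceil$ equal parts. Keep an arc of length $\lambda$ at the left end of each part, and share the mass equally. For large $n_i$, these arcs are disjoint because $t_i<1$. They number $O(\lambda^{-t_i})$, as Step 1 requires, and each has mass at most $\lambda^{t_i}$.

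Let $\mu$ be the limiting measure, and fix $t<D$. Consider an interval whose length $\ell$ lies between the lengths $\lambda<\lambda'$ of two late consecutive generations. Its mass is
$$O(\lambda^t+(\ell/\lambda')\lambda'^t)=O(\ell^t).$$
Hence every set of positive $\mu$-measure has dimension at least $D$.

Let $n_0=1$, and let $n_i$ grow fast enough that $\delta_{i+1}\le\delta_i/32$ and the distance in Step 4 tends to zero. Require also that $\|b_i-b_{i-1}\|_\infty$, the $C^\alpha$-norm of $\log(p_i/p_{i-1})$ and $\|\chi'\|_\infty/\log n_i$ are at most $2^{-i}/(100n_{i-1})$. Then $b_i$ and $p_i$ converge uniformly to continuous functions $b$ and $p\in\mathcal P_\alpha$ with the required bounds. The laws of $n_i$ observations under $(b,p)$ and $(b_i,p_i)$ differ by $O(2^{-i})$ in total variation.

Because $\bar\xi$ was subtracted in (12), $-M'(\theta)$ is a positive multiple of
$$\frac\theta8+\sum_i\sigma_i\delta_i\,\chi\Big(\frac{\theta-\vartheta_{i-1}}{w_i}\Big).$$
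This function is continuously differentiable, with derivative at least $1/16$. It vanishes at $\theta_0=\lim\vartheta_i$, since $|\theta_0-\vartheta_{i-1}|\le16\delta_i\le w_i/2$. So (B) holds for every realization.

Fix $\tau$ in the support of $\mu$. Given the earlier stages, the two possible values of $\vartheta_i$ are $16\delta_i$ apart, and $|\theta_0-\vartheta_i|\le\delta_i$. By Step 4, the average of $P(|\theta^*_{n_i}-\theta_0|\ge\delta_i)$ over the construction is at least $1/2-o(1)$. This error probability is thus at least $1/4$ with probability at least $1/3-o(1)$. By the reverse Fatou lemma, (1) holds with probability at least $1/3$.

Generate all the $U_I$ by quantile transformation from one array of independent uniform variables. The construction is then jointly measurable in $\tau$ and in random variables whose law does not depend on $\tau$. By Fubini's theorem, some realization satisfies (1) on a set of slopes of $\mu$-measure at least $1/3$. Its function $b$ does not depend on $\tau$, and $\tau\mapsto\gamma_\tau$ is bi-Lipschitz. This proves the first assertion.

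All the estimates also hold for $X$ uniform on $W$, and $0$ lies in the support of $\mu$. This gives the second assertion. □

### Proof of Lemma 4

Frostman's lemma (Mattila, 1995, Theorem 8.8) states that a Borel set of positive $t$-dimensional measure carries a nonzero measure $\mu$ giving mass at most $\varepsilon^t$ to each ball of radius $\varepsilon$. The conditions obtained below define a Borel set of directions. It suffices to verify them $\mu$-almost everywhere for each such $\mu$ on the sphere.

In this proof, a hat denotes the Fourier transform. Put $\mathcal E_\gamma(u)=\int_{\mathbb R}|\widehat u(y\gamma)|^2|y|^tdy$. The image of $|y|^tdy\,d\mu(\gamma)$ under $(y,\gamma)\mapsto y\gamma$ gives bounded mass to every unit ball. If $u$ is supported in the unit ball, then $u=u\phi$ for a fixed smooth cutoff $\phi$, and so $|\widehat u|^2\lesssim|\widehat u|^2*|\widehat\phi|$. Plancherel's theorem gives $\int\mathcal E_\gamma(u)d\mu\lesssim\|u\|_2^2$. By scaling, for $u$ supported in a ball of radius $\lambda$,
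$$\int\mathcal E_\gamma(u)\,d\mu(\gamma)\lesssim\lambda^{d-1-t}\|u\|_2^2. \tag{19}$$
The transform of $R_\gamma u$ is $\widehat u(y\gamma)$, and $|e^{iy}-1|^2\le4|y|^t$. Hence
$$\|R_\gamma u-\Pi_hR_\gamma u\|_2^2\le\frac1h\int_0^h\|R_\gamma u(\cdot+s)-R_\gamma u\|_2^2\,ds\lesssim h^t\mathcal E_\gamma(u). \tag{20}$$
Taking $u=f$ proves the bound for $f_\gamma$.

Next let $\phi_R$ be a mollifier at scale $1/R$ whose transform is at least $1/2$ on the ball of radius $2R$. We have $\|1_{T_\delta}*\phi_R\|_2^2\lesssim\delta\min(1,\delta R)$. Applying (19) on dyadic frequency bands yields
$$\int\|F_\delta\|_2^2\,d\mu\lesssim\delta^2+\sum_{R=1,2,4,\dots}R^{-t}\delta\min(1,\delta R)\lesssim\delta^{2-t}1\{t<1\}+\delta^21\{t>1\}.$$
For $t<1$, divide by $\delta^{2-t}\log^2(2/\delta)$ and sum over dyadic $\delta$. The sum is finite almost everywhere, which gives the first bound in (2).

For $t>1$, let $\nu$ be the image of Lebesgue measure on $[-1,1]^{d-1}$ under $x'\mapsto(x',g_{\theta_0}(x'))$. Letting $\delta\to0$ and using Fatou's lemma on the Fourier side, the projection of $\nu$ has an $L_2$-density for almost every $\gamma$. Since $F_\delta$ is an integral of translates of this density over an interval of length $2L\delta$, the first bound in (3) follows.

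It remains to treat $q_\theta$. Let $\mathcal S_\gamma(\lambda,\delta)$ be the sum of $\mathcal E_\gamma(fb1_Q)$ over the dyadic cubes $Q\subset T_\delta$ of side $\lambda$. There are $O(\delta\lambda^{-d})$ such cubes, so (19) gives $\int\mathcal S_\gamma\,d\mu\lesssim\delta\lambda^{d-1-t}$. Summing with logarithmic weights, we get for almost every $\gamma$
$$\mathcal S_\gamma(\lambda,\delta)\lesssim\delta\lambda^{d-1-t}\log^3(2/\lambda)\quad\text{for all dyadic }\lambda\le\delta\le1. \tag{21}$$

We may assume that $\ell$ and $\delta$ are dyadic. Call a dyadic cube in $W$ *mixed* if its closure meets the graph of $g_\theta$ or of $g_{\theta_0}$. By (A2), there are $O(\lambda^{1-d})$ mixed cubes of side $\lambda$. On any other cube, $1_{A_\theta}-1_{A_{\theta_0}}$ is constant.

Among the unmixed cubes in $A_\theta\triangle A_{\theta_0}$, select those of side $\delta$, and those of side in $[\ell,\delta)$ with a mixed parent. They are disjoint, lie in $T_\delta$, and cover $A_\theta\triangle A_{\theta_0}$ up to volume $O(\ell)$. There are $O(\lambda^{1-d})$ of each side $\lambda$.

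The projection of such a cube has length $O(\lambda)$, and $h\le\lambda$. By (20), the cube contributes $O((\lambda h^t\mathcal E_\gamma(fb1_Q))^{1/2})$ to $\|q_\theta-\Pi_hq_\theta\|_1$. The Cauchy–Schwarz inequality and (21) now give, uniformly in $\theta$,
$$\|q_\theta-\Pi_hq_\theta\|_1\lesssim\ell+\delta^{1/2}h^{t/2}\log^{3/2}(2/h)\sum_{\substack{\lambda\text{ dyadic}\\ \ell\le\lambda\le\delta}}\lambda^{(1-t)/2}.$$
The sum is dominated by $\lambda=\delta$ if $t<1$, and by $\lambda=\ell$ if $t>1$. This proves (2) and (3). □
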